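# Strict Sub-Gaussianity at Small Spectral Span, Own-Covariance Concentration up to Span One, and Counterexamples Beyond, for Zero-Field Ising Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eriksson bounded the cumulant generating function of an Ising system by $\frac12 w^\top(I_n-A)^{-1}w$, where $A$ is a diagonal shift of the coupling matrix $J$ with $0\prec A\prec I_n$. No variance proxy can be smaller than the covariance matrix $\Sigma$. We ask how close to $\Sigma$ one can get at zero field, with couplings of arbitrary signs. Let $\kappa(\Delta)$ be the least constant such that $\ln\mathbb E e^{\langle w,\sigma\rangle}\le\frac12\kappa(\Delta)\,w^\top\Sigma w$ for all $w$ and all zero-field systems, of any size, with $\lambda_{\max}(J)-\lambda_{\min}(J)\le\Delta$. First, $\kappa(\Delta)=1$ for $\Delta\le1/16$, with a negative quartic remainder. Thus Newman's Gaussian inequality holds in this range with no sign condition on $J$ or $w$. Second, $\kappa(1)<\infty$, although $\Sigma$ is not uniformly bounded at span one. Third, at span at most one, an external field can raise the susceptibility $\|\Sigma\|_{\rm op}$ to a constant times its square and no further. Consequently no field-independent variance proxy can give the second result. Fourth, explicit examples show that $\kappa(\Delta)>1$ for $\Delta>\ln2$ and that $\kappa(\Delta)=\infty$ for every $\Delta>1$. The threshold for finiteness is therefore exactly one. The threshold for $\kappa=1$ is located only within $[1/16,\ln2]$.

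**Keywords:** Ising model, frustration, strictly sub-Gaussian vectors, Hubbard–Stratonovich transform, stochastic control, logarithmic Sobolev inequality.
**MSC 2020:** 82B20, 60E15, 60H07.

## 1 Introduction

For a symmetric $J\in\mathbb R^{n\times n}$ and $h\in\mathbb R^n$, consider the measure on $\{-1,+1\}^n$ and the centered cumulant generating function
$$\mu_{J,h}(\sigma)\propto\exp\big(\tfrac12\sigma^\top J\sigma+\langle h,\sigma\rangle\big),\qquad \Lambda_h(w):=\ln\mathbb E_{\mu_{J,h}}e^{\langle w,\sigma-\mathbb E\sigma\rangle}.$$
Write $\Sigma_h$ for the covariance matrix and $\Delta_\lambda(J):=\lambda_{\max}(J)-\lambda_{\min}(J)$ for the spectral span. The diagonal of $J$ does not affect the measure. Building on the spectral condition of [2, 3], Eriksson [1, Theorem 2.2] proved that if $A=J+D$ with $D$ diagonal and $0\prec A\prec I_n$, then
$$\Lambda_h(w)\le\tfrac12w^\top(I_n-A)^{-1}w,\qquad \Sigma_h\preceq(I_n-A)^{-1}\qquad\text{for all }h,w.\tag{1}$$
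Anari, Koehler and Vuong [4] sharpened the covariance bound using anti-concentration of the local fields, an idea that we also use. Chen, Chen, Yin and Zhang [5] found the worst-case mixing time at span one up to a logarithm. Guo, Spielman and Zhang [6, Theorem 9] obtained the proxy $(I_n-\tanh J)^{-1}$ whenever $\lambda_{\max}(\tanh J)<1$, where $J$ has zero diagonal and $\tanh$ acts entrywise. All these bounds are uniform in $h$.

The best conceivable proxy is the covariance itself. Laws that attain it are called *strictly sub-Gaussian* [7]. Newman [8] deduced $\Lambda_0(w)\le\frac12w^\top\Sigma_0w$ from the Lee–Yang theorem when $J$ and $w$ have nonnegative entries. The fourth-order form of this bound also follows from Lebowitz's inequality [9]. Both arguments depend on the signs. To measure what survives without them, let $\kappa(\Delta)\in[1,\infty]$ be the least constant such that
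$$\Lambda_0(w)\le\tfrac12\kappa(\Delta)\,w^\top\Sigma_0w\qquad\text{for all }n,\text{ all }w,\text{ and all }J\text{ with }\Delta_\lambda(J)\le\Delta.\tag{2}$$
From (1) one gets a bound on $\kappa(\Delta)$ of order $(1-\Delta)^{-1}$. We prove four theorems.

1. *Strict sub-Gaussianity (Theorem 2.2).* We have $\kappa(\Delta)=1$ for $\Delta\le1/16$. In this range the zero-field bound (1) can be improved all the way to the true covariance.

2. *Concentration up to the critical span (Theorem 3.2).* We have $\kappa(1)<\infty$. The recent proof of the KLS conjecture [10] gives exponential tails for log-concave laws, not Gaussian ones. The log-Sobolev theorem of [11] takes sub-Gaussianity as a hypothesis. We use neither.

3. *The price of uniformity in the field (Theorem 4.1).* If $\Delta_\lambda(J)\le1$, then $\|\Sigma_h\|_{\rm op}\le C\|\Sigma_0\|_{\rm op}^2$ for all $h$, and the exponent two is attained. For ferromagnets the exponent is one, by the Ding–Song–Sun inequality [12]. Our example shows that a proxy valid for all fields can be forced to exceed the zero-field covariance by a factor of order $n^{1/4}$.

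4. *Lower bounds (Theorem 5.1).* We have $\kappa(\Delta)>1$ for $\Delta>\ln2$, and $\kappa(\Delta)=\infty$ for $\Delta>1$. The second example has covariance bounded uniformly in $n$.

### Notation and Preliminaries

Throughout, $A=J+D$ is a positive semidefinite diagonal shift. The choice $D=-\lambda_{\min}(J)I_n$ gives $0\preceq A\preceq\Delta_\lambda(J)I_n$. The letters $c,C$ denote positive universal constants, except in Section 5. Put
$$W(y):=\tfrac12y^2-\ln\cosh y,\qquad\text{so that}\qquad W''=\tanh^2,\quad |W'''|\le\tfrac45 .$$
As in [1, Lemma 2.1], let $Y:=A\sigma+\xi$, with $\xi\sim\mathcal N(0,A)$ independent of $\sigma$. When $0\prec A\prec I_n$, the law $p$ of $Y$ has density proportional to $e^{-U}$, where
$$U(y)=\tfrac12y^\top A^{-1}y-\sum_i\ln\cosh(y_i+h_i),\qquad \nabla^2U(y)=P+\operatorname{diag}\tanh^2(y_i+h_i),\qquad P:=A^{-1}-I_n.$$
By independence, the centered cumulant generating function and the covariance of $Y$ are
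$$\Lambda^Y(w)=\Lambda_h(Aw)+\tfrac12w^\top Aw,\qquad\operatorname{Cov}(Y)=A\Sigma_hA+A.\tag{3}$$

We use two standard facts repeatedly. The first is the entropy inequality
$$\mathbb E[f^2g]\le\operatorname{Ent}(f^2)+\mathbb E f^2\,\ln\mathbb Ee^g.$$
The second is the small-ball estimate [13]: there is a universal $c_0\ge1$ such that every nondegenerate log-concave real random variable $X$ satisfies
$$\mathbb P(|X|\le t\|X\|_2)\le c_0t\quad(t>0),\qquad\text{hence}\qquad \mathbb E\tanh^2X\ge c\min(1,\mathbb EX^2).\tag{4}$$
For the Bochner formula, the Gaussian log-Sobolev inequality and Herbst's argument, see [14].

## 2 Strict Sub-Gaussianity at Small Spectral Span

We compare a stochastic control formula for $\Lambda^Y$ with its quadratic approximation. The difference is a sum of single-site terms built from the Taylor remainder
$$R(y,d):=W(y+d)-W(y)-W'(y)d-\tfrac12W''(y)d^2 .$$

**Lemma 2.1** (Scalar Inequalities)**.**

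(a) *The function $g(x):=W(\sqrt x)$ is convex and satisfies $xg'(x)\le2g(x)$. Moreover, $W(\lambda d)\le\lambda^2W(d)$ for $0\le\lambda\le1$, and $W(\lambda d)\le\lambda^4W(d)$ for $\lambda\ge1$.*

(b) *$\frac12\big(R(y,d)+R(-y,d)\big)\ge(1-4y^2)W(d)$.*

(c) *$\big(\partial_dR(y,d)\big)^2\le5W(d)$.*

*Proof.* (a) The derivative $g'(d^2)=\frac12(1-\tanh d/d)$ increases with $d>0$. The scaling bounds follow from
$$W(\lambda d)=\lambda^2\int_0^d(d-r)\tanh^2(\lambda r)\,dr,$$
because $\tanh$ is increasing and concave on $[0,\infty)$. Differentiating the second bound at $\lambda=1$ gives $xg'\le2g$.

(b) Put $a=\tanh y$ and $b=\tanh d$. Since $\cosh(y+d)\cosh(y-d)=\cosh^2y\,\cosh^2d\,(1-a^2b^2)$, the left side equals
$$W(d)-\tfrac12a^2d^2-\tfrac12\ln(1-a^2b^2)\ \ge\ W(d)-\tfrac12a^2(d^2-b^2).$$
It remains to check $d^2-b^2\le8W(d)$. Both sides are even and vanish at zero. For $d\ge0$, the inequality between their derivatives reads $b+b^3/3\le d=\operatorname{artanh}b$, which holds.

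(c) We have $|\partial_dR|=|\int_0^d(W''(y+r)-W''(y))\,dr|\le\min(\frac25d^2,|d|)$. By (a), the ratio $\min(\frac4{25}d^4,d^2)/W(d)$ is largest at $|d|=5/2$. There $W(5/2)>1.3$, so the ratio is below $5$. □

**Theorem 2.2** (Strict Sub-Gaussianity with Quartic Remainder)**.** *Let $h=0$ and $0\preceq A\preceq\frac1{16}I_n$. Then for every $w\in\mathbb R^n$,*
$$\Lambda_0(w)\le\tfrac12w^\top\Sigma_0w-\tfrac15\sum_{i=1}^nW\big((w+A\Sigma_0w)_i\big).\tag{5}$$
*In particular $\kappa(\Delta)=1$ for $\Delta\le1/16$. The fourth cumulant of $\langle w,\sigma\rangle$ is at most $-\frac25\|w+A\Sigma_0w\|_4^4$.*

*Proof.* By continuity we may assume $A\succ0$. Then $Q:=P^{-1}\preceq\gamma I_n$ with $\gamma:=1/15$, and $p$ has density proportional to $e^{-\sum_iW(y_i)}$ with respect to $\mathcal N(0,Q)$. We shall prove
$$\Lambda^Y(w)\le\tfrac12w^\top\operatorname{Cov}(Y)w-\tfrac15\sum_iW\big((\operatorname{Cov}(Y)w)_i\big).\tag{6}$$
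By (3), this inequality at $A^{-1}w$ is (5). The cumulant bound follows by expanding (5) at zero.

*Step 1: the control problem.* Let $(B_t)_{t\le1}$ be a Brownian motion in $\mathbb R^n$. Write $\mathbb E_t$ for conditional expectation given its path up to time $t$, and set $G:=Q^{1/2}B_1$. For adapted processes $v$ with $\|v\|^2:=\mathbb E\int_0^1|v_t|^2dt<\infty$, put $\mathcal Iv:=Q^{1/2}\int_0^1v_t\,dt$. Then $\|\mathcal I\|^2\le\gamma$, and
$$\mathcal K\zeta:=\mathcal I\mathcal I^*\zeta=Q\int_0^1\mathbb E_t\zeta\,dt .$$
The Boué–Dupuis formula [15, 16] states that, if $f(G)$ and $e^{-f(G)}$ are square integrable,
$$-\ln\mathbb Ee^{-f(G)}=\inf_v\Big\{\mathbb Ef(G+\mathcal Iv)+\tfrac12\|v\|^2\Big\}.$$
Its use for interacting fields is familiar from [17].

Let scalar functions act coordinatewise on vectors. Since $0\le W''\le1$, the equations
$$Z=G-\mathcal KW'(Z),\qquad\varphi=\mathcal K\big(w-W''(Z)\varphi\big)\tag{7}$$
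are contractions in $L^2$ and have unique solutions. The second is also a contraction in $L^\infty$, so $\varphi$ is bounded. By uniqueness, the reflection $B\mapsto-B$ sends $(Z,\varphi)$ to $(-Z,\varphi)$. In particular $\mathbb EZ=0$.

Apply the formula to $f(y)=\sum_iW(y_i)-\langle w,y\rangle$, writing the control as $v_0+v$ with $v_0:=-\mathcal I^*W'(Z)$. Then $G+\mathcal Iv_0=Z$. The first-order terms $\mathbb E\langle W'(Z),\mathcal Iv\rangle$ and $\langle v_0,v\rangle$ cancel, so by convexity $v=0$ is optimal when $w=0$. Subtracting the value at $w=0$ gives
$$\Lambda^Y(w)=\sup_v\Big\{\mathcal Q(v)-\mathbb E\sum_iR\big(Z_i,(\mathcal Iv)_i\big)\Big\},\tag{8}$$
where
$$\mathcal Q(v):=\mathbb E\Big[\langle w,\mathcal Iv\rangle-\tfrac12\sum_iW''(Z_i)(\mathcal Iv)_i^2\Big]-\tfrac12\|v\|^2 .$$
The concave quadratic $\mathcal Q$ is maximized at $v_1:=\mathcal I^*(w-W''(Z)\varphi)$, and $\mathcal Iv_1=\varphi$. Its maximum is $q(w):=\frac12\langle w,\mathbb E\varphi\rangle$. The map
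$$w\longmapsto\mathbb E\varphi=\mathbb E\,\mathcal I\big(\mathrm{Id}+\mathcal I^*W''(Z)\mathcal I\big)^{-1}\mathcal I^*w$$
is linear and symmetric.

*Step 2: reduction to single sites.* Write $v=v_1+v'$ and $\eta=\mathcal Iv'$, so that $\|v'\|^2\ge\mathbb E|\eta|^2/\gamma$. The expression in braces in (8) is at most
$$q(w)-\mathbb E\sum_i\Big[\frac{\eta_i^2}{2\gamma}+\tfrac12W''(Z_i)\eta_i^2+R(Z_i,\varphi_i+\eta_i)\Big].$$
The sum of the last two terms in the bracket is convex in $\eta_i$, since its second derivative is $W''(Z_i+\varphi_i+\eta_i)$. Replace it by its tangent at zero and minimize over $\eta_i$. This gives
$$\Lambda^Y(w)\le q(w)-\mathbb E\sum_i\Big[R(Z_i,\varphi_i)-\tfrac\gamma2\big(\partial_dR(Z_i,\varphi_i)\big)^2\Big].$$
Set $\mathcal W:=\mathbb E\sum_iW(\varphi_i)$. The reflection symmetry and Lemma 2.1(b),(c) yield
$$\Lambda^Y(w)\le q(w)-\tfrac56\mathcal W+4\,\mathbb E\sum_iZ_i^2W(\varphi_i).\tag{9}$$
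It remains to show that $\varphi_i$ cannot concentrate on the event where $Z_i$ is large.

*Step 3: a trace bound on the derivative of $\varphi$.* Let $\mathcal D$ be the Malliavin derivative. For an $\mathbb R^n$-valued $\zeta$, we view $\mathcal D\zeta$ as a random operator from $L^2([0,1];\mathbb R^n)$ to $\mathbb R^n$. If $\Pi_t$ denotes multiplication by the indicator of $[0,t]$, then
$$\mathcal D(\mathcal K\zeta)=Q\int_0^1\mathbb E_t[\mathcal D\zeta]\,\Pi_t\,dt .$$
Hence the Picard iterates for $Z$, started at zero, satisfy $\|\mathcal DZ^{(k)}\|_{\rm op}\le\ell:=\sqrt\gamma/(1-\gamma)$ almost surely. The iterates for $\varphi$ and their derivatives are uniformly bounded, since $W'''$ is bounded. By [18, Lemma 1.2.3], $Z$ and $\varphi$ belong to $\mathbb D^{1,2}$, and $\|\mathcal DZ\|_{\rm op}\le\ell$. Differentiating (7) gives
$$\mathcal D\varphi=-Q\int_0^1\mathbb E_t\Big[\operatorname{diag}\big(W''(Z_i)\big)\mathcal D\varphi+\operatorname{diag}\big(W'''(Z_i)\varphi_i\big)\mathcal DZ\Big]\Pi_t\,dt .$$

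For an operator $X$ into $\mathbb R^n$, let $\Phi(X):=\sum_kW(s_k(X))$, the sum over its singular values. This function is convex, and it does not increase when $X$ is multiplied on either side by a contraction. Put $\theta:=1/60$, so that $\frac45\ell\gamma/(1-\gamma)\le\theta$. Apply Jensen's inequality to the integral and to $\mathbb E_t$, and then convexity with weights $\gamma$ and $1-\gamma$:
$$\mathbb E\Phi(\mathcal D\varphi)\le\gamma\,\mathbb E\Phi(\mathcal D\varphi)+(1-\gamma)\,\mathbb E\sum_iW(\theta\varphi_i).$$
All terms are finite, so $\mathbb E\Phi(\mathcal D\varphi)\le\theta^2\mathcal W$ by Lemma 2.1(a). The numbers $|\mathcal D\varphi_i|^2$ are the diagonal entries of $\mathcal D\varphi(\mathcal D\varphi)^*$, and $g$ is convex. Therefore
$$\mathbb E\sum_ig\big(|\mathcal D\varphi_i|^2\big)\le\mathbb E\Phi(\mathcal D\varphi)\le\theta^2\mathcal W.\tag{10}$$

*Step 4: conclusion.* Put $f_i:=\sqrt{W(\varphi_i)}$, $x:=\varphi_i^2$ and $z:=|\mathcal D\varphi_i|^2$. By Lemma 2.1(a) and the tangent inequality for $g$ at $x$,
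$$|\mathcal Df_i|^2=\frac{xg'(x)^2}{g(x)}\,z\le2g'(x)z\le2\theta\big[g(z/\theta)+xg'(x)-g(x)\big]\le\frac{2g(z)}\theta+2\theta g(x).$$
Together with (10), this gives $\sum_i\mathbb E|\mathcal Df_i|^2\le4\theta\mathcal W$.

Since $Z_i$ is centered and $|\mathcal DZ_i|\le\ell$, it is sub-Gaussian with variance proxy $\ell^2$. Hence $\mathbb Ee^{Z_i^2/(4\ell^2)}\le\sqrt2$. The entropy inequality and the log-Sobolev inequality on Wiener space now give
$$\sum_i\mathbb E\,Z_i^2f_i^2\le\ell^2\sum_i\big(8\,\mathbb E|\mathcal Df_i|^2+2\ln2\;\mathbb Ef_i^2\big)\le\frac{15}{196}\Big(\frac{32}{60}+1.4\Big)\mathcal W\le0.15\,\mathcal W .$$
Inserting this in (9) gives $\Lambda^Y(w)\le q(w)-\frac15\mathcal W$.

Finally we identify $q$. The bound just proved gives $\Lambda^Y(sw)\le s^2q(w)$. Testing (8) at $sw$ with the control $sv_1$ gives $\Lambda^Y(sw)\ge s^2q(w)-O(|s|^3)$. Thus $q(w)=\frac12w^\top\operatorname{Cov}(Y)w$, and by symmetry of the linear map, $\mathbb E\varphi=\operatorname{Cov}(Y)w$. Jensen's inequality $\mathcal W\ge\sum_iW(\mathbb E\varphi_i)$ completes (6). □

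## 3 Averaged Curvature and Concentration up to Span One

The proof of (1) discards the curvature $\tanh^2(y_i+h_i)$, which vanishes at $y_i=-h_i$. We show that a fixed fraction of its mean can be kept. For $0\preceq A\preceq I_n$, define
$$\tau_i:=\mathbb E\tanh^2(Y_i+h_i),\qquad T_h:=\operatorname{diag}(\tau_i),\qquad N_h:=I_n-A+T_h .$$

**Lemma 3.1** (Log-Sobolev Inequality for the Mean Hessian)**.** *There is a universal $K_0$ with the following property. Let $0\prec A\prec I_n$ and $h\in\mathbb R^n$, and put $F:=\mathbb E\nabla^2U(Y)=P+T_h$. Then every smooth, bounded, Lipschitz $f$ satisfies*
$$\operatorname{Ent}_p(f^2)\le2K_0\int\nabla f^\top F^{-1}\nabla f\,dp .$$

The proof studies a minimizer of the log-Sobolev functional, as in Rothaus [19]. The fact that the minimizing measure inherits the inequality is in the spirit of [20]. The transport step refines the HWI argument of [21, 22].

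*Proof.* Equip $\mathbb R^n$ with the inner product $\langle a,b\rangle_F=a^\top Fb$, and write $|\nabla f|_*^2=\nabla f^\top F^{-1}\nabla f$. Let $\Omega$ be an $F$-ball with $p(\Omega)\ge\frac12$, and let $\pi:=p(\cdot\mid\Omega)$. Let $K_*<\infty$ be the best constant in
$$\operatorname{Ent}_\pi(f^2)\le2K_*\int|\nabla f|_*^2\,d\pi ,$$
and put $K:=K_*/2$. It suffices to bound $K$ by a universal constant and then let $\Omega$ grow to $\mathbb R^n$.

*Step 1: a minimizer.* Over all $f$ with $\int f^2d\pi=1$, minimize
$$\mathcal J(f):=2K\int|\nabla f|_*^2\,d\pi-\operatorname{Ent}_\pi(f^2).$$
The infimum $m$ is negative because $K<K_*$. By the Sobolev and Rellich theorems it is finite and is attained at some $\psi\ge0$. This function solves
$$-2KL\psi=\psi\ln\psi^2+m\psi$$
with Neumann boundary conditions, where $Lf=\operatorname{tr}(F^{-1}\nabla^2f)-\nabla U^\top F^{-1}\nabla f$. Elliptic regularity gives $\psi\in C^2(\overline\Omega)$. The strong maximum principle and boundary lemma of [23] apply to $\psi e^{-U/2}$, since the nonlinearity is $O(s|\ln s|)$ near zero. They show that $\psi$ is positive on $\overline\Omega$, and hence smooth there.

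Set
$$u:=\ln\psi^2,\qquad\nu:=e^u\pi,\qquad v:=F^{-1}\nabla u,\qquad \mathsf H:=\int u\,d\nu,\qquad\mathsf I:=\int|v|_F^2\,d\nu .$$
Since $\psi$ is not constant and $m=\frac K2\mathsf I-\mathsf H<0$,
$$\mathsf H>\tfrac K2\mathsf I>0.\tag{11}$$
If $\int f^2d\nu=1$, integration by parts gives $\mathcal J(\psi f)=m+2K\int|\nabla f|_*^2d\nu-\operatorname{Ent}_\nu(f^2)$. Minimality therefore implies, for all smooth $f$,
$$\operatorname{Ent}_\nu(f^2)\le2K\int|\nabla f|_*^2\,d\nu.\tag{12}$$

In terms of $u$, the equation for $\psi$ reads $Lu+\frac12|v|_F^2=-(u+m)/K$. Bochner's formula gives
$$\tfrac12\big(L+v\cdot\nabla\big)|v|_F^2=\operatorname{tr}\big[(F^{-1}\nabla^2u)^2\big]+v^\top(\nabla^2U)v-|v|_F^2/K .$$
The integral of the left side against $\nu$ is a boundary term. It is nonpositive by the Neumann condition and the convexity of $\Omega$. Since $F\succeq T_h$, the trace is at least $\sum_i\tau_i|\nabla v_i|_*^2$. Hence
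$$\int\Big[v^\top Pv+\sum_i\tanh^2(y_i+h_i)\,v_i^2+\sum_i\tau_i|\nabla v_i|_*^2\Big]d\nu\le\frac{\mathsf I}K.\tag{13}$$

*Step 2: light coordinates.* Fix $\alpha:=e^{-64}$ and $\beta:=\alpha/(8c_0)$. Let
$$r_i:=\beta\min\big(1,\|Y_i+h_i\|_2\big),\qquad \mathcal B_i:=\{y:|y_i+h_i|\le r_i\}.$$
Then $\tau_i\le r_i^2/\beta^2$. Outside $\mathcal B_i$ we have $\tanh^2(y_i+h_i)\ge r_i^2/2\ge\beta^2\tau_i/2$. Call $i$ *light* if $\nu(\mathcal B_i)\le\alpha$, and *heavy* otherwise.

For light $i$, the entropy inequality with $g=64\cdot\mathbf 1_{\mathcal B_i}$, together with (12), gives
$$64\int_{\mathcal B_i}v_i^2\,d\nu\le2K\int|\nabla v_i|_*^2\,d\nu+\ln2\int v_i^2\,d\nu .$$
Add the contribution from outside $\mathcal B_i$ and absorb the last term:
$$\tau_i\int v_i^2\,d\nu\le\frac4{\beta^2}\int\tanh^2(y_i+h_i)\,v_i^2\,d\nu+\frac K{16}\,\tau_i\int|\nabla v_i|_*^2\,d\nu .$$
Summing over light $i$ and using (13),
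$$\int\Big[v^\top Pv+\sum_{i\text{ light}}\tau_iv_i^2\Big]d\nu\le\varepsilon\mathsf I,\qquad\varepsilon:=\frac4{\beta^2K}+\frac1{16}.\tag{14}$$

*Step 3: heavy coordinates.* Let $X^0\sim\nu$ and $X^1\sim\pi$ be optimally coupled for the cost $|\cdot|_F^2$, and put $\delta:=X^0-X^1$. Define
$$b_i:=\delta_i^2\int_0^1(1-s)\tanh^2(X_i^0+h_i-s\delta_i)\,ds,\qquad\mathsf B:=\mathbb E\sum_ib_i .$$
On a subset of $[0,\frac12]$ of length at least $\frac14$, the argument of $\tanh$ has modulus at least $|\delta_i|/8$. Hence $b_i\ge\delta_i^2\min(1,\delta_i^2)/600$.

The variable $Y_i+h_i$ is log-concave by Prékopa's theorem. So (4) and $p(\Omega)\ge\frac12$ give $\pi(|y_i+h_i|\le2r_i)\le\alpha/2$. For heavy $i$ it follows that $\mathbb P(|\delta_i|\ge r_i)\ge\alpha/2$. Therefore
$$\mathbb E\delta_i^2\le r_i^2+\mathbb E\big[\delta_i^2;|\delta_i|\ge r_i\big]\le\frac3\alpha\,\mathbb E\big[\delta_i^2;|\delta_i|\ge r_i\big]\le\frac{1800}{\alpha r_i^2}\,\mathbb Eb_i .$$
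With $C_1:=1800/(\alpha\beta^2)$, we obtain
$$\sum_{i\text{ heavy}}\tau_i\,\mathbb E\delta_i^2\le C_1\mathsf B.\tag{15}$$

*Step 4: transport.* Let $\nu_t$ be the law of $X^t:=X^0-t\delta$, which stays in $\overline\Omega$. Entropy relative to Lebesgue measure is convex along this path [24]. Combining this with $D_{\rm KL}(\nu_t\|\nu)\ge0$,
$$\mathbb Eu(X^t)\le D_{\rm KL}(\nu_t\|\pi)\le(1-t)\mathsf H+\mathbb E\big[U(X^t)-(1-t)U(X^0)-tU(X^1)\big].$$
Equality holds at $t=0$. Compare derivatives there, and use $U(X^1)-U(X^0)+\langle\nabla U(X^0),\delta\rangle\ge\sum_ib_i$. The result is
$$\mathsf H+\mathsf B\le\mathbb E\langle v(X^0),\delta\rangle_F .$$

The log-Sobolev inequality for $\pi$ implies $\mathbb E|\delta|_F^2\le2K_*\mathsf H=4K\mathsf H$, by the Otto–Villani theorem [21, 25]. Split the inner product into the heavy diagonal terms and the rest. Cauchy–Schwarz with (14) and (15) gives
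$$\mathsf H+\mathsf B\le\sqrt{4\varepsilon K\mathsf I\mathsf H}+\sqrt{C_1\mathsf I\mathsf B}\le\tfrac12\mathsf H+2\varepsilon K\mathsf I+\mathsf B+\tfrac14C_1\mathsf I .$$
Thus $\mathsf H\le(16\beta^{-2}+K/4+C_1/2)\,\mathsf I$. Comparison with (11) yields $K<64\beta^{-2}+2C_1$. □

**Theorem 3.2** (Own-Covariance Concentration at Span at Most One)**.** *Let $0\preceq A\preceq I_n$, and put $K_1:=2K_0+4$.*

(a) ***Ceiling in any field.*** *We have $\tau_i\ge A_{ii}/8$ and $N_h\succ0$. Moreover,*
$$\Lambda_h(w)\le\tfrac12K_1\,w^\top N_h^{-1}w,\qquad\Sigma_h\preceq K_1N_h^{-1}.$$

(b) ***Floor at zero field.*** *We have $\Sigma_0\succeq\frac15N_0^{-1}$. Consequently $\kappa(1)\le5K_1$.*

*Proof.* The variable $Y_i+h_i$ has an independent $\mathcal N(0,A_{ii})$ summand. Its modulus is therefore at least $\frac12\sqrt{A_{ii}}$ with probability at least $0.6$. Hence $\tau_i\ge0.6\tanh^2(\frac12)A_{ii}\ge A_{ii}/8$. If $N_hx=0$, then $Ax=x$ and $x$ is supported where $A_{ii}=0$. The rows and columns of $A$ vanish at those indices, so $x=0$. By continuity in $A$, we may now assume $0\prec A\prec I_n$.

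(a) Lemma 3.1 and Herbst's argument give $\Lambda^Y(w)\le\frac12K_0w^\top F^{-1}w$. Also $F\succeq N_h$, because $A^{-1}-I_n\succeq I_n-A$. By convexity, (3) and (1),
$$\Lambda_h(w)\le\tfrac12\Lambda_h(2Aw)+\tfrac12\Lambda_h\big(2(I_n-A)w\big)\le K_0\,w^\top N_h^{-1}w+|w|^2 .$$
Since $N_h\preceq2I_n$, this is the stated bound. The covariance bound is its second-order term.

(b) Put $S:=I_n-T_0$, so that $F=A^{-1}-S$. The Cramér–Rao inequality and the Woodbury identity give
$$\operatorname{Cov}(Y)\succeq F^{-1}=A+A(S^{-1}-A)^{-1}A .$$
By (3), $\Sigma_0\succeq(S^{-1}-A)^{-1}$. Since $S^{-1}-A=I_n-A+T_0S^{-1}$, it suffices to prove $S_{ii}\ge\frac15$.

Let $A'$ be $A$ with row and column $i$ deleted, and let $a$ be the deleted column without its diagonal entry. Given $\sigma_i=1$, the other spins have law $\mu_{A',a}$. The Schur complement of $I_n-A\succ0$ gives $a^\top(I-A')^{-1}a\le1-A_{ii}$. By (1), the variable $\langle a,\sigma_{-i}\rangle$ has variance at most $1-A_{ii}$ under every $\mu_{A',sa}$. Its mean vanishes at $s=0$, and the derivative of the mean in $s$ is this variance. So at $s=1$ the mean lies in $[0,1-A_{ii}]$.

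Given $\sigma_i=1$, the variable $Y_i=A_{ii}+\langle a,\sigma_{-i}\rangle+\xi_i$ therefore has mean in $[0,1]$ and variance at most one. By symmetry $\mathbb EY_i^2\le2$. The function $x\mapsto\operatorname{sech}^2\sqrt x$ is decreasing, and it is convex by the product formula for $\cosh$. Thus $S_{ii}\ge\operatorname{sech}^2\sqrt2>\frac15$. □

## 4 Quadratic Amplification of the Susceptibility by a Field

Write $\chi_h:=\|\Sigma_h\|_{\rm op}$. Note that $\chi_0\ge1$, since $\Sigma_0$ has unit diagonal.

**Theorem 4.1** (Sharp Field Amplification at Span at Most One)**.**

(a) ***Upper bound.*** *If $\Delta_\lambda(J)\le1$, then $\Sigma_h\preceq80K_1\chi_0\,\Sigma_0$ for every $h$. In particular $\chi_h\le C\chi_0^2$.*

(b) ***Matching example.*** *For every $M\ge2$ there is a system of span one on $n=2M^2$ spins, and a field $h$ with nonnegative entries, such that $\chi_0\le Cn^{1/4}$ and $\chi_h\ge cn^{1/2}$.*

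*Proof.* (a) Choose $0\preceq A\preceq I_n$. At zero field, (3) gives $\tau_i\le\mathbb EY_i^2\le A_{ii}+\chi_0(A^2)_{ii}\le2\chi_0A_{ii}$. In any field, $\tau_i\ge A_{ii}/8$. Hence $N_0\preceq16\chi_0N_h$, and Theorem 3.2 gives
$$\Sigma_h\preceq K_1N_h^{-1}\preceq16K_1\chi_0N_0^{-1}\preceq80K_1\chi_0\Sigma_0 .$$

(b) Take two layers of spins, each made of $M$ blocks of size $M$. On one layer, let $\Pi$ be the orthogonal projection onto block-constant vectors, and let $E$ be the projection onto constants. Set
$$A:=\frac12\begin{pmatrix}\Pi+E&\Pi-E\\ \Pi-E&\Pi+E\end{pmatrix}.$$
This matrix acts as $\Pi$ on vectors $(x,x)$ and as $E$ on vectors $(x,-x)$. It is therefore a projection of rank $M+1$. Its symmetries act transitively on the sites, so $T_0=\tau I_n$ for a scalar $\tau$.

By (3) and Theorem 3.2(b),
$$\mathbb EY_i^2\ge\frac1n\operatorname{tr}(A\Sigma_0A)\ge\frac1{10M\tau}.$$
The second bound in (4) holds for $Y_i$ by approximating $A$, and it gives $\tau\ge cM^{-1/2}$. Hence $\chi_0\le K_1/\tau\le CM^{1/2}$.

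Now put a constant field on the second layer and let it tend to $+\infty$. The first layer converges in law to the system with matrix $A':=\frac12(\Pi+E)$ and field $\frac12(\Pi-E)\mathbf 1=0$. This system is also transitive. Denote its covariance by $\Sigma'$ and its mean curvature by $\tau'$. The nonzero eigenvalues of $A'$ are $1$, once, and $\frac12$, with multiplicity $M-1$. By (3) and Theorem 3.2(a),
$$\tau'\le M^{-2}\operatorname{tr}(A'+A'\Sigma'A')\le CM^{-2}\big(M+1/\tau'\big).$$
Thus $\tau'\le C/M$, and Theorem 3.2(b) gives $\|\Sigma'\|_{\rm op}\ge1/(5\tau')\ge cM$. Every sufficiently large finite field has at least half this susceptibility. □

A variance proxy valid in every field must dominate every $\Sigma_h$. In this example its norm is therefore at least $cn^{1/4}\chi_0$. This is why Theorem 3.2(b) cannot be obtained by improving the constants in (1) or in any other field-independent proxy.

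## 5 Explicit Counterexamples

**Theorem 5.1** (Failure above $\ln2$ and above One)**.**

(a) ***Loss of strictness.*** *We have $\kappa(\Delta)>1$ for every $\Delta>\ln2$.*

(b) ***Loss of any constant.*** *For every $\Delta>1$ there is a sequence of systems of span at most $\Delta$ along which $\chi_0$ stays bounded, while $\sup_{w\ne0}\Lambda_0(w)/|w|^2\to\infty$ and $\sup_h\chi_h\to\infty$. Thus $\kappa(\Delta)=\infty$, and Theorem 4.1(a) fails at span $\Delta$ with any constant.*

*Proof.* (a) Take $n=2$ with zero diagonal and $J_{12}=\Delta/2$. The variable $(\sigma_1-\sigma_2)/2\in\{0,\pm1\}$ is nonzero with probability $q=(1+e^\Delta)^{-1}<\frac13$. Its fourth cumulant $q-3q^2$ is positive. This contradicts (2) with constant one for small $w$.

(b) We first find an observable of a critical block that is not strictly sub-Gaussian. We then couple many copies of it close to a first-order transition. Constants in this proof may depend on the block size $M$, but not on the number of copies.

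*One block.* For even $M$, take the critical Curie–Weiss weight $\exp\big((\sum_j\sigma_j)^2/(2M)\big)$ on $M$ spins. Let
$$X:=M^{-1/2}\sum_j(-1)^j\sigma_j .$$
The spins are conditionally independent with mean $t=\tanh y$, where $y$ has density proportional to $e^{-MW(y)}$. Given $y$, the variable $X$ has mean zero, variance $1-t^2$, and fourth cumulant $-2(1-t^2)(1-3t^2)/M\ge-2/M$. Hence
$$\mathbb EX^4-3(\mathbb EX^2)^2\ge3\operatorname{Var}(t^2)-2/M .$$

As $M\to\infty$, the variable $M^{1/4}y$ converges with all moments to the law with density proportional to $e^{-x^4/12}$. Indeed, Lemma 2.1(a) supplies the domination $MW(M^{-1/4}x)\ge W(x)$. Therefore $\mathbb EX^2\to1$, and
$$M\operatorname{Var}(t^2)\longrightarrow3-12\,\frac{\Gamma(3/4)^2}{\Gamma(1/4)^2}>1.6 .$$
Fix $M\ge4$ so large that $X$ has positive fourth cumulant and $\mathbb EX^2>1/\Delta$. Put
$$\phi(s):=\ln\mathbb Ee^{sX},\qquad V:=\sup_{s\ne0}2\phi(s)/s^2 .$$
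Then $V>\mathbb EX^2$. Since $X$ is bounded and symmetric, the supremum is attained at some $s_*>0$.

*Many blocks.* Take $m$ copies of the block, with observables $X_1,\dots,X_m$. Multiply their product weight by
$$\exp\Big(\frac{\gamma_m}{2m}\Big(\sum_kX_k\Big)^2\Big),\qquad\gamma_m^{-1}:=V+m^{-1/2}.$$
Let $e$ be the unit vector with $\langle e,\sigma\rangle=m^{-1/2}\sum_kX_k$. The coupling matrix is the projection onto block-constant vectors plus $\gamma_mee^\top$. The vector $e$ sums to zero on each block, so the eigenvalues are $0$, $1$ and $\gamma_m<\Delta$. The span is therefore at most $\Delta$. The diagonal is constant, so deleting it does not change the span.

Linearize the new factor with a scalar Gaussian variable $z$. Given $z$, the blocks are independent and tilted by $e^{zX_k}$. The density of $z$ is proportional to
$$\rho_m(z):=\exp\big(-m\Psi(z)-\tfrac12\sqrt m\,z^2\big),\qquad\Psi(z):=\tfrac12Vz^2-\phi(z).$$
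We have $0\le\Psi(z)\le\frac12Vz^2$. Because $V>\mathbb EX^2$, we also have $\Psi(z)\ge cz^2$ on some interval $|z|\le z_0$. Thus $\int\rho_m\ge cm^{-1/2}$, and
$$m\,\mathbb Ez^2\le Cm^{3/2}\Big(\int z^2e^{-cmz^2}dz+\int_{|z|>z_0}z^2e^{-\sqrt m\,z^2/2}dz\Big)\le C .$$
Under any tilt, a block has covariance at most $MI_M$. Its mean vector under the tilt $e^{zX}$ therefore has norm at most $M|z|$. The law of total covariance gives
$$\chi_0\le M+M^2m\,\mathbb Ez^2\le C .$$

On the other hand, for fixed $s\in(0,s_*)$,
$$e^{\Lambda_0(s\sqrt m\,e)}=\frac{\int\exp\big(m\phi(z+s)-mz^2/(2\gamma_m)\big)\,dz}{\int\rho_m(z)\,dz}.$$
The denominator is at most $\sqrt{2\pi}$. Restrict the numerator to small neighborhoods of $z=s_*-s$, and use $\phi(s_*)=\frac12Vs_*^2$. This gives
$$\liminf_{m\to\infty}\frac{\Lambda_0(s\sqrt m\,e)}{s^2m}\ge\frac{Vs_*^2-V(s_*-s)^2}{2s^2}=\frac{Vs_*}s-\frac V2 .$$
Since $s$ can be arbitrarily small, $\sup_w\Lambda_0(w)/|w|^2\to\infty$. Taylor's formula gives $\Lambda_0(w)\le\frac12|w|^2\sup_h\chi_h$, which proves the last claim. □

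## 6 Discussion and Open Directions

At zero field, the proxy in (1) can be replaced by a universal multiple of the true covariance for span at most one, and for no larger bound on the span. The multiple equals one for span at most $1/16$. Three questions are not settled here.

1. **The strictness threshold.** We have shown only that $\sup\{\Delta:\kappa(\Delta)=1\}$ lies in $[1/16,\ln2]$. We do not know whether the two-spin example is extremal.

2. **The value of $\kappa(1)$.** The constant produced by Lemma 3.1 is universal but extremely large. We have not tried to optimize it.

3. **Explicit mean curvatures.** Theorem 3.2 determines $\Sigma_0$ up to constant factors in terms of the single-site averages $\tau_i$. For transitive systems these can be estimated from the spectrum, as in Section 4. We have no such estimate for general $A$.

## References

[1] L. Eriksson, "Anisotropic Hubbard–Stratonovich sub-Gaussian concentration, spectral-span Glauber gaps, free-energy sandwiches, and projective stability for frustrated Ising spin systems," AIRR.SCIENCE, ARR-2026-0EV4CG9NGD8M6948, 2026.

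[2] R. Bauerschmidt and T. Bodineau, "A very simple proof of the LSI for high temperature spin systems," *J. Funct. Anal.*, vol. 276, pp. 2582–2588, 2019.

[3] R. Eldan, F. Koehler, and O. Zeitouni, "A spectral condition for spectral gap: fast mixing in high-temperature Ising models," *Probab. Theory Related Fields*, vol. 182, pp. 1035–1051, 2022.

[4] N. Anari, F. Koehler, and T.-D. Vuong, "Trickle-down in localization schemes and applications," arXiv:2407.16104, 2024.

[5] X. Chen, Z. Chen, Y. Yin, and X. Zhang, "Rapid mixing at the uniqueness threshold," arXiv:2411.03413, 2024.

[6] H. Guo, D. A. Spielman, and X. Zhang, "Subgaussian vector balancing by an Ising model," arXiv:2610.18639, 2026.

[7] S. G. Bobkov, G. P. Chistyakov, and F. Götze, "Strictly subgaussian probability distributions," *Electron. J. Probab.*, vol. 29, 2024.

[8] C. M. Newman, "Inequalities for Ising models and field theories which obey the Lee–Yang theorem," *Comm. Math. Phys.*, vol. 41, pp. 1–9, 1975.

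[9] J. L. Lebowitz, "GHS and other inequalities," *Comm. Math. Phys.*, vol. 35, pp. 87–92, 1974.

[10] P. Bizeul, B. Klartag, and J. Lehec, "Presenting a proof of the Kannan–Lovász–Simonovits conjecture," arXiv:2610.05474, 2026.

[11] OpenAI, "A dimension-free logarithmic Sobolev inequality for subgaussian log-concave measures," preprint, github.com/openai/math, 2026.

[12] J. Ding, J. Song, and R. Sun, "A new correlation inequality for Ising models with external fields," *Probab. Theory Related Fields*, vol. 186, pp. 477–492, 2023.

[13] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, pp. 233–248, 2001.

[14] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[15] M. Boué and P. Dupuis, "A variational representation for certain functionals of Brownian motion," *Ann. Probab.*, vol. 26, pp. 1641–1659, 1998.

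[16] A. S. Üstünel, "Variational calculation of Laplace transforms via entropy on Wiener space and applications," *J. Funct. Anal.*, vol. 267, pp. 3058–3083, 2014.

[17] N. Barashkov and M. Gubinelli, "A variational method for $\Phi^4_3$," *Duke Math. J.*, vol. 169, pp. 3339–3415, 2020.

[18] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.

[19] O. S. Rothaus, "Logarithmic Sobolev inequalities and the spectrum of Schrödinger operators," *J. Funct. Anal.*, vol. 42, pp. 110–120, 1981.

[20] J. A. Carrillo and L. Ni, "Sharp logarithmic Sobolev inequalities on gradient solitons and applications," *Comm. Anal. Geom.*, vol. 17, pp. 721–753, 2009.

[21] F. Otto and C. Villani, "Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality," *J. Funct. Anal.*, vol. 173, pp. 361–400, 2000.

[22] D. Cordero-Erausquin, "Some applications of mass transport to Gaussian-type inequalities," *Arch. Ration. Mech. Anal.*, vol. 161, pp. 257–269, 2002.

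[23] J. L. Vázquez, "A strong maximum principle for some quasilinear elliptic equations," *Appl. Math. Optim.*, vol. 12, pp. 191–202, 1984.

[24] R. J. McCann, "A convexity principle for interacting gases," *Adv. Math.*, vol. 128, pp. 153–179, 1997.

[25] S. G. Bobkov, I. Gentil, and M. Ledoux, "Hypercontractivity of Hamilton–Jacobi equations," *J. Math. Pures Appl.*, vol. 80, pp. 669–696, 2001.
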